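# The Slowest Convergence Rates for Kernel Approximation Without a Cone Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a kernel of class $C^{2k}$, interpolation at fill distance $h$ has uniform error $O(h^k)$ on bounded domains with an interior cone condition. We determine how much of this rate survives on an arbitrary bounded subset of $\mathbb R^n$, for kernels defined on all of $\mathbb R^n$. For $k\ge2$, a nondecreasing function $\psi(h)$ is a lower bound for the worst case error at all small $h$, for some such kernel and set, if and only if $\int_0^1(\psi(h)/h)^{n/(k-1)}\,dh/h<\infty$. For $n\ge2$ the set can be taken open and star shaped. For real analytic kernels we show that on every bounded set the error is at most $h\exp(-c(\log\frac1h)^{\gamma_n})$ along a sequence of $h$ tending to zero, where $\gamma_n=(\sqrt{n^2+4}-n)/2$. A compact set with empty interior shows that this exponent cannot be increased for the Gaussian kernel.**

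## I. Introduction

Error bounds for approximation in a reproducing kernel Hilbert space (RKHS) are usually stated in terms of the fill distance $h$ of the sample points. Young and Leith [1] obtain the rate $h^k$ for every kernel of class $C^{2k}$, without shift invariance or equivalence to a Sobolev space. Their domain must satisfy an interior cone condition. One of their intermediate results needs only a star shaped set, together with a condition on line segments through the sample points. They suggest that other descriptions of the domain and the points could lead to further bounds.

We ask how far this can go if the points are still described by their fill distance. The question is natural in learning problems, where the kernel is smooth everywhere but little is known about the set on which the data lie. The mean value theorem gives the rate $O(h)$ on any bounded set. Does additional smoothness of the kernel guarantee anything more?

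We show that it does, but that the gain is small, and we determine its size. For $C^{2k}$ kernels it is logarithmic and is described exactly by an integral test. When $n\ge2$, assuming that the domain is star shaped adds nothing. For analytic kernels the gain is governed by a quadratic irrational, which in one dimension is the reciprocal of the golden ratio.

## II. Related Work

The standard fill distance estimates assume a cone condition or a Lipschitz boundary, for finitely smooth kernels [1]–[4] as well as infinitely smooth ones [2], [5]. So do the recent polynomial reproductions on manifolds in [6] and the inverse theorems in [7]. Nearly sharp upper and lower bounds for the Gaussian kernel on an interval are given in [8].

The closest work is that of Wenzel, Santin and Haasdonk [9]. They show that convergence rates in the *number* of points pass from a regular domain to any infinite subset, if the points are chosen by the P-greedy algorithm. Their result does not cover all points of a given fill distance, and our examples show that it cannot be extended to them. We know of no earlier sharp fill distance bound for arbitrary sets.

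Several of our tools are borrowed. The determinant in Lemma 2 is the information gain of Gaussian process bandits [10]. Related determinant arguments bound the eluder dimension [11] and the error of greedy algorithms [12]. We apply the idea to difference quotients, one for each scale. The failure of polynomial inequalities on very flat sets is classical [13], as is the use of bump functions for lower bounds. Comparing two scales to obtain a quadratic irrational exponent is reminiscent of Davenport and Schmidt's work on uniform Diophantine approximation [14], although we use none of their results.

## III. Outline of Result

Let $\mathcal K$ be a positive semidefinite kernel on $\mathbb R^n$, with RKHS $\mathcal H$ and norm $\|\cdot\|$. Let $\mathcal X\subset\mathbb R^n$ be nonempty and bounded, and write $\|f\|_A=\sup_A|f|$. A finite set of centers $X\subset\mathcal X$ has fill distance
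$$h_{X,\mathcal X}=\sup_{x\in\mathcal X}\min_{y\in X}|x-y|.$$
With $\hat g_0$ the minimum norm interpolant of $g$ on $X$, we study the worst case error
$$E(h)=\sup\{\|g-\hat g_0\|_{\mathcal X}:\ \|g\|\le1,\ h_{X,\mathcal X}\le h\}.$$

Our main result is Theorem 5 in Section VII. For $\mathcal K\in C^{2k}(\mathbb R^n\times\mathbb R^n)$ with $k\ge2$, and every $\mathcal X$, we prove that
$$\int_0^1\left(\frac{E(h)}h\right)^{n/(k-1)}\frac{dh}h<\infty,$$
and that this is the only restriction on how slowly $E$ can decay. For example, there are a kernel and a set with
$$E(h)\ge\frac{h}{(\log\frac1h)^{\beta}}\quad\text{for all small }h$$
exactly when $\beta>(k-1)/n$.

For analytic kernels the borderline is $h\exp(-(\log\frac1h)^{\gamma_n})$, where $\gamma_n$ is the positive root of
$$\gamma(n+\gamma)=1.\tag{1}$$

The upper bounds rest on one observation. A large error at one scale requires a function that is small on $\mathcal X$ but has a sizeable difference quotient there. The functions responsible for much finer scales almost annihilate that quotient. Such scales therefore give nearly independent functionals, and smoothness limits how many of these can exist. Section V carries out this count, and Section VI constructs the matching examples.

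## IV. Reproducing Kernel Hilbert Spaces

For $\lambda>0$ let $\hat g_\lambda$ minimise $\sum_{x\in X}(f(x)-g(x))^2+\lambda\|f\|^2$ over $f\in\mathcal H$. To treat interpolation and regression together we define
$$S(h)=\sup\{\|f\|_{\mathcal X}-2\|f\|_X:\ \|f\|\le1,\ h_{X,\mathcal X}\le h\}.$$
Both $E$ and $S$ are nonnegative and nondecreasing. The constants $c,C>0$ may change from line to line. They may depend on $n$, the kernel, its smoothness and $\mathcal X$, but not on the scale.

**Lemma 1.**

1) *If $h_{X,\mathcal X}\le h$ and $\lambda\ge0$, then $\|g-\hat g_\lambda\|_{\mathcal X}\le(S(h)+\sqrt\lambda)\|g\|$. In particular $E\le S$.*
2) *Suppose $\|g\|\le1$ and every point of $\mathcal X$ is within $h/2$ of a zero of $g$ lying in $\mathcal X$. Then $g$ vanishes on an $h/2$-separated set $X\subset\mathcal X$ with $h_{X,\mathcal X}\le h$, and $E(h)\ge\|g\|_{\mathcal X}$.*

*Proof.* Put $f=g-\hat g_\lambda$. For $\lambda=0$, $f$ is the orthogonal projection of $g$ onto the functions vanishing on $X$. For $\lambda>0$ we have $f=\lambda(V^*V+\lambda)^{-1}g$, where $V:\mathcal H\to\ell_2(X)$ is restriction. Since $\lambda t/(t^2+\lambda)\le\sqrt\lambda/2$, in both cases $\|f\|\le\|g\|$ and $\|f\|_X\le\frac12\sqrt\lambda\|g\|$. This gives 1).

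For 2), take a maximal $h/2$-separated subset of the zeros of $g$ in $\mathcal X$. For these centers $\hat g_0=0$. □

The next definition lets us treat $C^{2k}$ kernels and Sobolev kernels together. We write $\pi_d$ for the polynomials of degree at most $d$.

**Definition 1.** The kernel has *order* $s>1$ if $\mathcal H\subset C^1(\mathbb R^n)$ and the following holds for every cube $W$. For each cube $Q\subset W$ of side $\rho$ there is a bounded linear map $\Pi_Q:\mathcal H\to\pi_{\lfloor s\rfloor}$ with
$$\|f-\Pi_Qf\|_Q+\rho\|\nabla(f-\Pi_Qf)\|_Q\le C_W\rho^s\|f\|.\tag{2}$$

Taking $Q=W$ shows that $\|\nabla f\|_W\le C\|f\|$, and hence $S(h)\le Ch$.

If $\mathcal K\in C^{2k}$, then by [15] we have $\mathcal H\subset C^k$ and
$$|D^\alpha f(x)|^2\le D_x^\alpha D_y^\alpha\mathcal K(x,x)\,\|f\|^2,\qquad|\alpha|\le k.\tag{3}$$
For $k\ge2$ such a kernel has order $k$, with $\Pi_Q$ the Taylor polynomial of degree $k-1$.

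We call $\mathcal K$ a *Sobolev kernel of order* $s>1$ if $\mathcal H=W_2^{s+n/2}(\mathbb R^n)$ with equivalent norms. The Matérn kernel with smoothness parameter $s$ is an example. To verify (2), split $f$ at frequency $1/\rho$. Cauchy–Schwarz bounds $D^\alpha$ of the high frequency part by $C\rho^{s-|\alpha|}\|f\|$ when $|\alpha|\le1$. It gives the same bound for the low frequency part when $|\alpha|=\lfloor s\rfloor+1$. We can therefore take $\Pi_Qf$ to be the Taylor polynomial of degree $\lfloor s\rfloor$ of the low frequency part.

## V. Upper Bounds on Arbitrary Sets

We begin by naming the scales that we want to count.

**Definition 2.** For $\varepsilon>0$, an integer $j\ge0$ is *$\varepsilon$-slow* if $S(2^{-j})>\varepsilon2^{-j}$.

For such a $j$ there are centers $X$ with fill distance at most $2^{-j}$ and an $f$ with $\|f\|\le1$ and $\|f\|_{\mathcal X}>2\|f\|_X+\varepsilon2^{-j}$. Scaling $f$ down gives a function $f_j$ with
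$$\|f_j\|\le1,\qquad\|f_j\|_{\mathcal X}=\varepsilon2^{-j},\qquad\|f_j\|_X<\varepsilon2^{-j-1}.$$
Choose $x_j\in\mathcal X$ with $|f_j(x_j)|>\|f_j\|_X+\varepsilon2^{-j-1}$, let $y_j$ be a nearest center, and put
$$L_jf=2^j\big(f(x_j)-f(y_j)\big).$$
For all $\varepsilon$-slow $i$ and $j$, and all $f\in C^1$, we then have
$$|L_jf_j|\ge\frac\varepsilon2,\qquad|L_if_j|\le2\varepsilon2^{i-j},\qquad|L_jf|\le\|\nabla f\|_{[x_j,y_j]}.\tag{4}$$

**Lemma 2.** *Let $J$ be a set of $m$ integers that are $\varepsilon$-slow. Let $\mathcal G$ be a real or complex Hilbert space of functions in which $L_j$ is bounded and $\|f_j\|_{\mathcal G}^2\le2$ for all $j\in J$. Then $B=\varepsilon^{-2}\sum_{j\in J}L_j^*L_j$ satisfies*
$$\log\det(I+B)\ge m/14.$$

*Proof.* Let $A_j=I+\varepsilon^{-2}\sum_{i\in J,\,i<j}L_i^*L_i$. By (4),
$$\langle A_jf_j,f_j\rangle\le2+4\sum_{l\ge1}4^{-l}=\tfrac{10}3.$$
Cauchy–Schwarz gives $\varepsilon^2/4\le|L_jf_j|^2\le\frac{10}3L_jA_j^{-1}L_j^*$. Adding the term with index $j$ to $A_j$ therefore multiplies the determinant by
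$$1+\varepsilon^{-2}L_jA_j^{-1}L_j^*\ge\tfrac{43}{40}>e^{1/14}.\qquad\square$$

To bound the determinant from above we use Fischer's inequality [16]. If $B\ge0$ has finite rank and finitely many orthogonal projections $P_i$ sum to $I$, then
$$\log\det(I+B)\le\sum_i\log\det(I+P_iBP_i).\tag{5}$$
Each term is at most $t_i=\operatorname{tr}(P_iBP_i)$. If $P_i$ has rank $D_i$, the term is also at most $D_i\log(1+t_i/D_i)$.

We also need a simple norming property. Let $3Q$ be the concentric triple of a cube $Q$ of side $\rho$. By equivalence of norms there is a $C_1\ge1$ with $\rho\|\nabla v\|_{3Q}\le C_1\|v\|_Q$ for all $v\in\pi_{\lfloor s\rfloor}$. Put $\eta=1/(4C_1)$. If every point of $Q$ is within $2\eta\rho$ of a finite set $Y$, then $\|v\|_Q\le\|v\|_{Y\cap3Q}+\frac12\|v\|_Q$, and so
$$\rho\|\nabla v\|_{3Q}\le2C_1\|v\|_{Y\cap3Q}.\tag{6}$$

**Theorem 1.** *Let $\mathcal K$ have order $s>1$ and let $p=n/(s-1)$. For every bounded $\mathcal X$,*
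$$\int_0^1\left(\frac{S(h)}h\right)^p\frac{dh}h<\infty.$$

*Proof.* Fix a cube $W$ containing $3Q$ for every closed dyadic cube $Q$ of side at most $2$ that meets $\mathcal X$.

*Step 1: porous cubes.* Call a dyadic cube of side $\rho=2^{-r}$, $r\ge0$, *porous* if it meets $\mathcal X$ and contains a point $z$ with $\operatorname{dist}(z,\mathcal X)>\eta\rho$. Let $\nu_r$ be the number of these cubes.

The part of such a cube within $\eta\rho/2$ of $z$ has volume at least $c\rho^n$. Its points are at distance between $\eta\rho/2$ and $\sqrt n\rho$ from $\mathcal X$. These parts, taken over all porous cubes of all sizes, therefore have bounded overlap and lie in a bounded set. Hence
$$\sum_{r\ge0}\nu_r2^{-rn}<\infty.\tag{7}$$

*Step 2: a norm adapted to $\mathcal X$.* Fix an integer $R\ge1$. Choose $Y\subset\mathcal X$ with fill distance at most $\eta2^{-R}$ and $|Y|\le C2^{Rn}$. Let $\mathcal G$ be $\mathcal H$ with the equivalent norm
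$$\|f\|_{\mathcal G}^2=\|f\|^2+4^{Rs}\sum_{y\in Y}f(y)^2.$$
Put $\mathcal N_{-1}=\mathcal G$. For $0\le r\le R$, let $\mathcal N_r$ consist of those $f\in\mathcal N_{r-1}$ with $\Pi_{3Q}f=0$ for every porous $Q$ of side $2^{-r}$. This is a closed subspace of codimension $D_r\le C\nu_r$ in $\mathcal N_{r-1}$.

We claim that for $-1\le r\le R$, and every dyadic cube $Q$ of side $\rho=2^{-r}$ meeting $\mathcal X$,
$$\|\nabla f\|_{3Q}\le C_2\rho^{s-1}\|f\|_{\mathcal G},\qquad f\in\mathcal N_r,\tag{8}$$
with $C_2$ independent of $r$ and $R$. For $r=-1$ this is the gradient bound on $W$. For porous $Q$ it follows directly from (2).

Otherwise, every point of $Q$ is within $2\eta\rho$ of $Y$. On $Y$ we have $|f|\le2^{-Rs}\|f\|_{\mathcal G}\le\rho^s\|f\|_{\mathcal G}$. Thus (2) gives $|\Pi_{3Q}f|\le C\rho^s\|f\|_{\mathcal G}$ on $Y\cap3Q$. Now (6) and (2) give (8).

*Step 3: counting.* Take $\varepsilon=\varepsilon_R=8C_22^{-R(s-1)}$. For an $\varepsilon$-slow $j$,
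$$\|f_j\|_{\mathcal G}^2\le1+C2^{R(n+2)}4^{-j}.$$
This is at most $2$ when $j\ge C_3R$, for a suitable $C_3\ge1$. Let $J$ be a finite set of $m$ such integers.

Since $j\ge R$, the segment $[x_j,y_j]$ lies in $3Q$ whenever $Q$ contains $x_j$ and has side at least $2^{-R}$. By (4) and (8), the compression of $B$ to $\mathcal N_r$ has trace at most $\frac m{64}4^{(R-r)(s-1)}$.

Apply Lemma 2, and then (5) with the subspaces $\mathcal N_R$ and $\mathcal N_{r-1}\ominus\mathcal N_r$. Writing $l=R-r+1$ and omitting terms with $D_r=0$, we get
$$\frac m{14}\le\frac m{64}+\sum_{r=0}^RD_r\log\left(1+2^{l(2s-1)}\cdot\frac{m2^{-l}}{64D_r}\right).$$
For $a\ge1$ and $b\ge0$ we have $\log(1+ab)\le\log a+b$. The sum is therefore at most $m/64+C\sum_r(R-r+1)\nu_r$. So the total number $M_R$ of $\varepsilon_R$-slow integers satisfies
$$M_R\le CR+C\sum_{r=0}^R(R-r+1)\nu_r.$$
Changing the order of summation and using (7) gives $\sum_R2^{-Rn}M_R<\infty$.

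Finally, the numbers $a_j=2^jS(2^{-j})$ are bounded, and $\varepsilon_R^p$ is a constant multiple of $2^{-Rn}$. Hence
$$\sum_ja_j^p\le C\sum_j\ \sum_{R:\ \varepsilon_R<a_j}2^{-Rn}=C\sum_R2^{-Rn}M_R<\infty.$$
The theorem follows because $S$ is nondecreasing. □

In particular $S(h)=o(h)$, and $S(2^{-j})\le2^{-j}j^{-(s-1)/n}$ for all $j$ outside a set of density zero.

Analytic kernels bring a second effect. A single slow scale provides an analytic function that is very small on all of $\mathcal X$. This reduces the number of other slow scales.

**Lemma 3.** *Let $\mathcal K$ be real analytic on $\mathbb R^n\times\mathbb R^n$ and let $\mathcal X$ be bounded. After multiplying $\mathcal K$ by a suitable positive constant, there are $C_0$ and $C$ with the following property. If $d,\mu\ge1$ and some $j_0\ge C_0d$ is $e^{-\mu}$-slow, then at most $C\mu d^n$ integers are $e^{-d}$-slow.*

*Proof.* Let $W\supset\mathcal X$ be a closed cube. By (3) and analyticity, $|D^\alpha f|\le C^{|\alpha|+1}\alpha!\|f\|$ on a neighbourhood of $W$. So there is a $\rho>0$ such that every $f\in\mathcal H$ extends holomorphically to
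$$U=\{z\in\mathbb C^n:\operatorname{dist}_\infty(z,W)<2\rho\},$$
with $\|f\|_U\le C\|f\|$. We normalise $\mathcal K$ so that $\|f\|_U\le\|f\|$.

Let $\phi$ be the function attached to the $e^{-\mu}$-slow integer $j_0$. Then
$$\|\phi\|_U\le1,\qquad\|\phi\|_{\mathcal X}\le2^{-j_0},\qquad\|\nabla\phi\|_W\ge e^{-\mu}/2.$$
Cauchy's estimate gives $\|\phi\|_A\ge ce^{-\mu}$, where $A$ is the closed $\rho$-neighbourhood of $W$ in $\mathbb C^n$.

Cover $W$ by a fixed finite family of closed polydiscs $\Delta$ of radius $\rho/8$ centered in $W$. Hadamard's three circles theorem, applied along chains of balls in $U$, gives $\|\phi\|_A\le\|\phi\|_\Delta^{\theta}$ with $\theta>0$ independent of $\phi$. Each $\Delta$ therefore contains a point $z_0$ with
$$|\phi(z_0)|\ge e^{-C\mu}.$$

Fix $\Delta$, and put $\varepsilon=e^{-d}$ and $D=\lceil C_0d\rceil$. Let $J$ be a set of $m$ integers $j\ge D$ that are $\varepsilon$-slow and have $x_j\in\Delta$. It suffices to show that $m\le C\mu D^n$.

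Write $w=(z-z_0)/\rho$. Let $\mathcal G$ be the Hardy space of the polydisc $|w|_\infty<1$, in which the monomials $w^\alpha$ are an orthonormal basis. This polydisc lies in $U$, so $\|f_j\|_{\mathcal G}\le1$. For large $C_0$, each segment $[x_j,y_j]$ lies in $|w|_\infty\le1/3$. On this segment $|\phi|\le2^{-j_0}+C2^{-j}\le C2^{-D}$.

Let $P$ be the orthogonal projection onto the polynomials of degree less than $D$. Summing the tail of the power series, and using the product rule, we get respectively
$$|L_j(I-P)f|\le C2^{-D}\|f\|_{\mathcal G},\qquad|L_j(\phi^2f)|\le C2^{-D}\|f\|_{\mathcal G}.$$
Define $M$ on the range of $P$ by $Mf=P(\phi^2f)$. Multiplication by $\phi^2$ is a contraction of $\mathcal G$. So $\|M\|\le1$, and for large $C_0$,
$$\|L_j(I-P)\|\le\varepsilon/10,\qquad\|L_jM\|\le\varepsilon/10.$$

With the monomials ordered by degree, $M$ is triangular with every diagonal entry equal to $\phi(z_0)^2$. Its size is at most $D^n$, so $|\det M|\ge e^{-C\mu D^n}$. On the other hand,
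$$|\det M|^2\det(I+PBP)=\det(M^*M+M^*BM)\le\det(I+M^*BM)\le e^{m/100}.$$
The compression of $B$ by $I-P$ has trace at most $m/100$. Lemma 2 and (5) now give $m/14\le m/50+C\mu D^n$, as required. □

**Theorem 2.** *Let $\mathcal K$ be real analytic on $\mathbb R^n\times\mathbb R^n$ and let $\mathcal X$ be bounded. There is a $c>0$ such that*
$$S(h)\le h\exp\left(-c\big(\log\tfrac1h\big)^{\gamma_n}\right)$$
*along a sequence of $h$ tending to zero.*

*Proof.* Normalising the kernel multiplies $S$ by a constant, so we may use Lemma 3. Write $\gamma=\gamma_n$. Let $a>0$, and suppose that $S(2^{-j})>2^{-j}e^{-aj^\gamma}$ for all $j\ge j_1$.

For a large integer $T$ put $d=aT^\gamma$. Every $j\in[j_1,T]$ is $e^{-d}$-slow. Also, $j_0=\lceil C_0d\rceil$ is $e^{-\mu}$-slow with $\mu=aj_0^\gamma$. Lemma 3 and (1) give
$$T-j_1\le Cad^{n+\gamma}=Ca^{1+n+\gamma}\,T,$$
with $C$ independent of $a$. For small $a$ this fails as $T\to\infty$. □

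## VI. Lower Bounds in Terms of Fill Distance

We now construct sets that are slow at every small scale. The first is a cube with needles attached. Each needle narrows in stages, and each stage is responsible for one scale.

**Theorem 3.** *Let $s>1$ and $p=n/(s-1)$. Let $\psi:(0,1]\to[0,\infty)$ be nondecreasing with*
$$\int_0^1\left(\frac{\psi(h)}h\right)^p\frac{dh}h<\infty.\tag{9}$$
*There is a bounded set $\mathcal X$ on which every Sobolev kernel of order $s$ has $E(h)\ge\psi(h)$ for all sufficiently small $h$. If $s=k$ is an integer, the same holds for some strictly positive definite kernel of class $C^{2k}$. For $n\ge2$ the set is open and star shaped with respect to the origin, with a continuous radial function.*

*Proof.* By (9), the numbers $a_j=2^j\psi(2^{4-j})$, $j\ge4$, are $p$-summable. Choose positive $b_j\to\infty$ so that $b_ja_j$ is still $p$-summable. Let $\ell_j$ be the least integer power of $2$ with
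$$\ell_j^{s-1}\ge b_ja_j,\qquad\ell_j\ge2^{2-j}.$$
Then $\sum\ell_j^n<\infty$. We first assume that $n\ge2$.

*Step 1: stacking cubes.* Let $\kappa_r$ be the number of $j$ with $\ell_j=2^{-r}$, so that $\sum\kappa_r2^{-rn}<\infty$. Choose integers $m_r\ge1$ with $m_r2^{-r}\to0$ so slowly that
$$\sum_r\lceil\kappa_r/m_r\rceil2^{-r(n-1)}<\infty.$$
After discarding finitely many $r$, and so finitely many $j$, we may assume that this sum and every $m_r2^{-r}$ are at most $1$.

Divide the indices with $\ell_j=2^{-r}$ into $\lceil\kappa_r/m_r\rceil$ groups of size at most $m_r$. Give each group a base, which is a dyadic cube of side $2^{-r}$ in $[0,1]^{n-1}$. The total volume is at most $1$, so by placing larger bases first we can keep their interiors disjoint.

Above each base, starting at height $1$, stack open cubes $Q_j$ of side $\ell_j$, one for each $j$ in the group, in increasing order of $j$. They all lie in $[0,1]^{n-1}\times[1,2]$. Write $z_j=(c_j,t_j)$ for the center of $Q_j$.

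*Step 2: the domain.* Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
$$H(u)=1+\sum_j\ell_j\,\chi(2^j|u-c_j|),\qquad u\in[0,1]^{n-1}.$$
Since $2^{1-j}\le\ell_j/2$, the contribution of each group vanishes outside the interior of its base. That contribution is at most $m_r2^{-r}$, which tends to zero. Hence $H$ is continuous, and it equals $1$ on the boundary of $[0,1]^{n-1}$.

With $\Phi(u,t)=(tu,t)$ we define
$$\mathcal X=(-1,1)^n\cup\{\Phi(u,t):u\in[0,1]^{n-1},\ 0<t<H(u)\}.$$
This is the cube with its radius in the direction $(u,1)$ multiplied by $H(u)$. It is therefore open and star shaped, with a continuous radial function.

Suppose $Q_j$ is the $i$-th cube of its stack and $(u,t)\in Q_j$. If $|u-c_j|\le2^{-j}$, then $H(u)\ge1+i\ell_j>t$. If $|u-c_j|\ge2^{1-j}$, then $H(u)\le1+(i-1)\ell_j<t$. So on $Q_j$,
$$|u-c_j|\le2^{-j}\ \Longrightarrow\ \Phi(u,t)\in\mathcal X\ \Longrightarrow\ |u-c_j|<2^{1-j}.\tag{10}$$

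*Step 3: the target functions.* Fix a smooth $\zeta$ with compact support in $(-\frac12,\frac12)^n$ that equals $1$ on $[-\frac14,\frac14]^n$. Put
$$F_j(z)=\ell_j^{s-1}\,\big((z-z_j)\cdot e_1\big)\,\zeta\big((z-z_j)/\ell_j\big),\qquad g_j=F_j\circ\Phi^{-1},$$
with $g_j$ extended by zero outside $\Phi(Q_j)$.

By (10), any point $\Phi(u,t)$ of $\mathcal X\cap\Phi(Q_j)$ is within $2^{2-j}$ of $\Phi(c_j,t)$. The latter point lies in $\mathcal X$ and is a zero of $g_j$. Also $\Phi(z_j+2^{-j}e_1)\in\mathcal X$, and there $g_j$ equals
$$\ell_j^{s-1}2^{-j}\ge b_j\psi(2^{4-j}).$$
Provided $\|g_j\|\le b_j$, Lemma 1 applied to $g_j/b_j$ gives $E(h)\ge\psi(h)$ for $2^{3-j}\le h<2^{4-j}$. It remains to check this norm bound for large $j$.

The functions $g_j$ have disjoint supports of volume at most $C\ell_j^n$, and $|D^\alpha g_j|\le C_\alpha\ell_j^{s-|\alpha|}$. Thus $\|g_j\|_{W_2^l}\le C_l\ell_j^{s+n/2-l}$ for integers $l\ge0$. Interpolation gives $\|g_j\|_{W_2^{s+n/2}}\le C$. Since $b_j\to\infty$, this settles the Sobolev case.

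For $s=k$ take
$$\mathcal K(x,y)=e^{-|x-y|^2/2}+\sum_jb_j^{-2}g_j(x)g_j(y).$$
The terms of the sum have disjoint supports, and their derivatives of order at most $2k$ are $O(b_j^{-2})$. So the sum converges in $C^{2k}$. The kernel remains positive semidefinite when its $j$-th term is removed, which implies $\|g_j/b_j\|\le1$.

When $n=1$, let the $Q_j$ be consecutive intervals of lengths $\ell_j$ with midpoints $z_j$. Let $\mathcal X$ be the closure of the set of all $z_j$ and $z_j+2^{-j}$. Step 3 then applies with $g_j=F_j$. □

The Gaussian RKHS contains no bump functions, so it needs a different example. We use parallel sheets arranged along thin Cantor sets, with isolated points placed very close to them.

**Theorem 4.** *For each $n\ge1$ there is a compact set $\mathcal X\subset[0,1]^n$ with the following property. For every Gaussian kernel $e^{-|x-y|^2/(2\sigma^2)}$ and every $\beta>\gamma_n$,*
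$$E(h)\ge h\exp\left(-\big(\log\tfrac1h\big)^\beta\right)\quad\text{for all sufficiently small }h.$$

*Proof.* Write $\gamma=\gamma_n$, and write points as $(u,y)\in\mathbb R^{n-1}\times\mathbb R$, calling $y$ the height. When $n=1$ the variable $u$ is absent.

*Step 1: the set.* For integers $q\ge q_0$, where $q_0$ is large, put
$$T_q=2^q,\quad d_q=2^{\lceil\gamma q\rceil},\quad m_q=\lceil\gamma^2q\rceil,\quad w_q=2q+2^{\sqrt q},\quad\delta_q=2^{-w_q}.$$
Let $v_i=2^{i/\gamma}$, so that $v_1\ge3$ and $v_{i+1}\ge3v_i$. Define
$$Y_q=\Big\{\delta_q\Big(1+\sum_{i=1}^{m_q}\omega_i2^{-v_i}\Big):\omega_i\in\{0,1\}\Big\}.$$

We use two properties of these sets. First, given $y\in Y_q$, there are $2^{m_q-i}$ points of $Y_q$ whose digits first differ from those of $y$ in place $i$. Each is at distance at least $\delta_q2^{-v_i-1}$ from $y$, and
$$\sum_{i=1}^{m_q}2^{m_q-i}v_i\le Cv_{m_q}\le Cd_q.\tag{11}$$
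Second, for $t\ge1$ the set $Y_q$ contains a $2^{-t}$-net of at most $2t^\gamma$ points. To obtain it, set to zero all digits after the first place $i$ with $v_i\ge t$.

The grids $G_q=\{1/d_q,2/d_q,\dots,1\}^{n-1}$ are nested. By (1),
$$|G_q\times Y_q|\ge2^{q((n-1)\gamma+\gamma^2)}=2^{q(1-\gamma)}\ge T_q/d_q.$$
We can therefore assign distinct pairs $(u_\tau,y_\tau)\in G_q\times Y_q$ to the numbers $\tau\in\{T_q+d_q,T_q+2d_q,\dots,2T_q\}$. We call
$$z_\tau=(u_\tau,\ y_\tau+2^{-\tau})$$
a *satellite* of generation $q$. For $y\in Y_q$ we call $[0,1]^{n-1}\times\{y\}$ a *sheet* of generation $q$. Let $\mathcal X$ consist of all sheets and satellites, together with the sheet at height $0$. This set is compact.

Choose $q_0$ so that $T_q\ge w_q+v_{m_q}+2$ for all $q\ge q_0$. Each offset $2^{-\tau}$ is then at most half the smallest gap in $Y_q$. All heights of generation $q$ lie in $[\delta_q,\frac32\delta_q]$, and $\delta_{q+1}\le\delta_q/4$.

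*Step 2: the target function.* Given a small $h$, define $t$ by $2^{-t}=h/4$. Choose $q$ with $T_q\le t<2T_q$, and $\tau$ of generation $q$ with $t<\tau\le t+d_q$. Let $Z$ consist of:

- the heights of all sheets of generation at most $q$;
- the heights of all satellites of generation at most $q$ with first component $u_\tau$, other than $z_\tau$;
- the height $0$, and the $2^{-t}$-net above for each $Y_{q'}$ with $q'>q$ and $2\delta_{q'}>2^{-t}$.

The second group is no larger than the first, and the third involves only $q'\le(q+2)^2$. Hence $|Z|\le Cq^2d_q$.

Let $\Lambda$ be the tensor product Lagrange polynomial equal to $1$ at $u_\tau$ and to $0$ on the rest of $G_q$. Put
$$F(u,y)=\Lambda(u)\prod_{y'\in Z}(y-y').$$
Because the grids are nested, $F$ vanishes on all sheets and satellites of generation at most $q$, except for $z_\tau$. Every remaining sheet is within $h/4$ of a sheet on which $F$ vanishes. Every remaining satellite is within $h/4$ of its own sheet. So every point of $\mathcal X$ is within $h/2$ of a zero of $F$ in $\mathcal X$.

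*Step 3: the estimates.* At $z_\tau$, the factor with $y'=y_\tau$ equals $2^{-\tau}\ge2^{-d_q}h/4$. Each other $y\in Y_q$ accounts for at most two factors, one from its sheet and one from a satellite. Both have size at least $|y-y_\tau|/2$. All the remaining factors have size at least $\delta_q/2$. By (11),
$$|F(z_\tau)|\ge h\,2^{-Cd_q}(\delta_q/4)^{|Z|}\ge h\exp(-Cq^2w_qd_q).$$

Write $F=\sum F_\alpha x^\alpha$ and $g=e^{-|x|^2/(2\sigma^2)}F$. The norm in the Gaussian RKHS is given by [17] as
$$\|g\|^2=\sum_\alpha\alpha!\,\sigma^{2|\alpha|}F_\alpha^2.$$
We have $\deg F\le Cq^2d_q$ and $\sum|F_\alpha|\le(2d_q)^{nd_q}2^{|Z|}$. It follows that $\log\|g\|\le Cq^3d_q$. Since $w_q\ge q$, Lemma 1 applied to $g/\|g\|$ gives
$$E(h)\ge h\exp(-Cq^2w_qd_q).$$
As $2^q\le t<2^{q+1}$, we have $q^2w_qd_q=(\log\frac1h)^{\gamma+o(1)}$, which proves the theorem. □

## VII. Main Result

We can now combine the upper and lower bounds.

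**Theorem 5.** *Let all kernels be defined on $\mathbb R^n\times\mathbb R^n$, and let $\psi:(0,1]\to[0,\infty)$ be nondecreasing.*

1) *Let $k\ge2$ be an integer. There exist a kernel of class $C^{2k}$ and a bounded set $\mathcal X$ with $E(h)\ge\psi(h)$ for all sufficiently small $h$ if and only if*
$$\int_0^1\left(\frac{\psi(h)}h\right)^{n/(k-1)}\frac{dh}h<\infty.$$
2) *For each fixed Sobolev kernel of order $s>1$, such a set exists if and only if the same condition holds with $s$ in place of $k$.*
3) *For $n\ge2$, statements 1) and 2) remain true if $\mathcal X$ is required to be open and star shaped with a continuous radial function.*
4) *For the Gaussian kernel and $\beta>\gamma_n$, there is a compact set with $E(h)\ge h\exp(-(\log\frac1h)^\beta)$ for all sufficiently small $h$. For $0<\beta<\gamma_n$ no bounded set has this property, for any real analytic kernel.*

*Proof.* Since $E\le S$, Theorem 1 gives the necessity in 1)–3). Theorem 3 gives the sufficiency. Statement 4) follows from Theorems 2 and 4. □

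## VIII. Discussion

### A. Choice of Smoothing Parameter and Centers

By Lemma 1, the upper bounds hold for regression with an added term $\sqrt\lambda$. Both therefore remain valid if, for example, $\lambda\le h^3$. In the lower bounds the target vanishes at every center. No choice of $\lambda$ avoids them, and neither does any other method using the same values, since $g$ and $-g$ give the same data.

The centers in the lower bounds are $h/2$-separated, so on the star shaped domain they number $N\asymp h^{-n}$. For $n,k\ge2$ and any $\beta>(k-1)/n$, we thus have a $C^{2k}$ kernel, a domain and quasi-uniform centers with error at least
$$cN^{-1/n}(\log N)^{-\beta}.$$
On the same domain, P-greedy centers achieve $O(N^{-k/n})$, by [9, Theorem 8] applied to a surrounding cube. The loss comes entirely from describing the centers by their fill distance.

### B. Domains with Cusps

Between the cone condition and the general case lies a range of algebraic rates. Let $\mathcal K\in C^{2k}$ with $k\ge2$, and let $h\le L\le1$. Suppose each $x\in\mathcal X$ is within distance $L$ of a cube $Q\subset\mathcal X$ of side $h/(2\eta)$. Then
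$$E(h)\le ChL^{k-1}.$$

To see this, let $f$ vanish on the centers, with $\|f\|\le1$. Let $v$ be its Taylor polynomial of degree $k-1$ at the center of $Q$. By (6), $\|\nabla v\|_Q\le Ch^{k-1}$. As $\nabla v$ has degree at most $k-2$, both $\nabla v$ and $\nabla f$ are $O(L^{k-1})$ within distance $2L$ of $Q$. Now integrate from $x$ to its nearest center.

A cone condition allows $L\asymp h$, which recovers the rate $h^k$ of [1]. The cusp $\{(u,y):|u|<y^{1/a},\ 0<y<1\}$, with $n\ge2$ and $0<a<1$, allows $L\asymp h^a$ and gives the rate $h^{1+a(k-1)}$.

This exponent is sharp. Use the bump $F_j$ of Theorem 3 with side $\ell=ch^a$ and center $\ell e_n$. Lemma 1 then gives $E(h)\ge ch^{1+a(s-1)}$ for the Matérn kernel of order $s$, and that kernel is of class $C^{2k}$ for every $s>k$.

### C. Exceptional Scales

The restriction to a sequence in Theorem 2 is necessary. Take the Gaussian kernel and $\mathcal X=\{0\}\cup\{a_ie_1\}$, with $1>a_i\downarrow0$. The first $m$ points $a_ie_1$ have fill distance $a_m$. The target $e^{-|x|^2/(2\sigma^2)}\prod_{i\le m}(x_1-a_i)$ shows that $E(a_m)\ge c_ma_m$, where $c_m>0$ depends only on $\sigma$, $m$ and $a_1,\dots,a_{m-1}$. Choosing each $a_m$ small enough defeats any prescribed bound of order $o(h)$ along the sequence $h=a_m$.

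## IX. Conclusions and Further Work

We have characterised how slowly kernel approximation can converge in the fill distance on a bounded set, for $C^{2k}$ kernels with $k\ge2$ and for Sobolev kernels of order greater than one. For $n\ge2$ the slowest rates already occur on star shaped domains. For real analytic kernels we have found the critical exponent $\gamma_n$ and shown that the Gaussian kernel attains it.

Our results leave open the endpoint $\beta=\gamma_n$. The set in Theorem 4 is disconnected, and we do not know the critical exponent among connected sets. It would also be useful to find the corresponding integral tests for $L_p$ errors and for kernel quadrature.
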